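\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Angles and arbitrary products of projections]{A sharp angle criterion for strong convergence of arbitrary products of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which bounds on the pairwise angles of $n$ orthogonal projections force all their infinite products to converge strongly. For a common bound on the cosines the threshold is $1/(n-2)$, while for uniform convergence it is $1/(n-1)$. Between the two thresholds, norm one projections in a uniformly convex space can have a divergent quasi-periodic product.
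\end{abstract}
\maketitle

\section{Introduction}

Let $P_1,\dots,P_n$ be orthogonal projections in a Hilbert space, let $\tau\in\{1,\dots,n\}^{\mathbb N}$, and consider the products $P_{\tau(t)}\cdots P_{\tau(1)}$ as $t\to\infty$. They always converge weakly (Amemiya and And\^o \cite{AA}). They converge strongly if $\tau$ is periodic (Halperin \cite{Ha}), and also if $\tau$ is quasi-periodic, meaning that for some $m$ every $m$ consecutive terms contain all the indices (Sakai \cite{Sa}). For general $\tau$ strong convergence can fail. Paszkiewicz \cite{Pa1} showed this for five projections, and three are enough \cite{Pa2,KM,KP}. These constructions use pairs of subspaces at angle zero.

Large pairwise angles, on the other hand, lead to uniform convergence. Oppenheim \cite{Op} proved this for averaged, cyclic, quasi-periodic and almost all random products, using an angle between projections that makes sense in any Banach space. In Hilbert space the sharp condition is due to Kassabov \cite{Ka}. Let $C$ be the matrix of pairwise cosines, with zeros on the diagonal. If $I-C$ is positive definite, then the distance from a vector to $\bigcap_j\im(P_j)$ is at most a constant times its largest distance to one of the $\im(P_j)$. This makes cyclic products converge uniformly. The condition passes to subfamilies, so by a theorem of Bauschke \cite{Ba} it also makes every product converge strongly (see \cite{GT} for a refinement, and \cite{PRZ1,PRZ2} for other uses of angles in non-periodic products).

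Since \cite{Op} recalls the divergent examples and then imposes pairwise angle bounds, it suggests a question: \emph{which bounds on the pairwise angles rule out divergent products?} We give a complete answer in Hilbert space (Corollary \ref{classification}). If the graph of nonzero entries of $C$ is connected, then the bounds $C$ force every product to converge strongly if and only if
\[
\text{every \emph{proper} principal submatrix of } I-C \text{ is positive definite.}
\]
For the angles of a Coxeter diagram, Kassabov's condition selects the finite Coxeter groups. Ours selects the finite, affine and compact hyperbolic ones.

Our results compare with earlier work as follows.
\begin{itemize}
\item The convergence criterion (Theorem \ref{convergence}) covers families whose cyclic products do not converge uniformly. For instance, three subspaces with positive pairwise angles have no divergent product. The proof combines Sakai's idea of comparing the orbit with a moment at which it moves least with an estimate for arbitrarily long stretches that omit an index.
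\item Kopeck\'a \cite{Ko} characterized the families for which a divergent product exists after each space is replaced by a suitable subspace. That replacement does not preserve angle bounds. Theorem \ref{divergence} produces divergence under prescribed bounds. For example, it gives four subspaces with all pairwise angles at least $\pi/3$ and a divergent product.
\item In the Banach setting of \cite{Op}, the gain over Kassabov's condition is lost. If $n\ge3$, $C$ is connected and $I-C$ has a negative eigenvalue, then a quasi-periodic product of norm one projections can diverge in a uniformly convex space arbitrarily close to $\ell^2$ (Theorem \ref{banach}). In particular, Sakai's theorem does not extend to uniformly convex spaces, although Halperin's does \cite{BR}.
\end{itemize}

\section{Cosine matrices -- definition and strong convergence of arbitrary products}

We use the angle of \cite{Op}. Let $P_1,P_2$ be projections in a Banach space. Suppose that $P_{1,2}$ is a projection on $\im(P_1)\cap\im(P_2)$ with $P_{1,2}P_1=P_{1,2}P_2=P_{1,2}$. Then
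\[
\cos(\angle(P_1,P_2))=\max\{\|P_1P_2-P_{1,2}\|,\|P_2P_1-P_{1,2}\|\}.
\]
For orthogonal projections we take $P_{1,2}$ orthogonal, and this is the cosine of the Friedrichs angle. Writing $Q_j=I-P_j$, we then have the classical identity \cite{De}
\begin{equation}\label{complement}
\cos(\angle(P_1,P_2))=\cos(\angle(Q_1,Q_2))\le\|Q_1Q_2\|.
\end{equation}

\begin{definition}
A \emph{cosine matrix} is a symmetric $n\times n$ matrix $C=(c_{ij})$, $n\geq2$, with entries in $[0,1]$ and zero diagonal. Its graph joins $i$ to $j$ when $c_{ij}>0$, and $C$ is \emph{connected} if this graph is. Projections $P_1,\dots,P_n$ are \emph{$C$-bounded} if $\cos(\angle(P_i,P_j))\le c_{ij}$ for all $i\ne j$. We write $\rho(C)$ for the spectral radius, $C_J$ for the principal submatrix on $J$, and
\[
\rho'(C)=\max\{\rho(C_J):\emptyset\ne J\subsetneq\{1,\dots,n\}\}.
\]
\end{definition}

\begin{remark}
By the Perron--Frobenius theorem, $I-C_J$ is positive definite if and only if $\rho(C_J)<1$. If $C$ is connected, then $\rho'(C)<\rho(C)$. If moreover $\rho(C)=1$, then $I-C$ is the Gram matrix of unit vectors $u_1,\dots,u_n$ spanning $\mathbb R^{n-1}$, and $\sum_j\pi_ju_j=0$ for some $\pi_j>0$. In particular, any $n-1$ of these vectors span $\mathbb R^{n-1}$.
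\end{remark}

\begin{theorem}\label{convergence}
Let $C$ be a cosine matrix with $\rho'=\rho'(C)<1$, and let $P_1,\dots,P_n$ be $C$-bounded orthogonal projections. Then for every finite product $A$ of these projections and every vector $x$,
\begin{equation}\label{main}
\|x-Ax\|^2\le\frac{14}{(1-\rho')^2}\left(\|x\|^2-\|Ax\|^2\right).
\end{equation}
Consequently, $P_{\tau(t)}\cdots P_{\tau(1)}$ converges strongly for every $\tau$.
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{onestep}
For $C$-bounded orthogonal projections and $i\neq j$,
\[
\|Q_iP_jx\|\le\|Q_ix\|+c_{ij}\|Q_jx\|.
\]
\end{lemma}

\begin{proof}
Let $R$ be the orthogonal projection on $\im(Q_i)\cap\im(Q_j)$. Then
\[
Q_iP_j=(I-R)Q_i-(Q_iQ_j-R)Q_j,
\]
and $\|Q_iQ_j-R\|\le c_{ij}$ by \eqref{complement}.
\end{proof}

Given a finite word $\tau(1),\dots,\tau(m)$, cut $\{1,\dots,m\}$ into consecutive \emph{blocks}, ending a block as soon as all $n$ indices have appeared in it. Such a block is \emph{complete}. Only the last block can be incomplete. The next lemma is a comparison argument of the kind used for chaotic relaxation \cite{CM}. We state it for numbers, since it will be used again in Section 4. The Euclidean norm is denoted by $|\cdot|$.

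\begin{lemma}\label{blocks}
Let $\rho'=\rho'(C)<1$. Let $q_j(t)\ge0$ for $1\le j\le n$ and $0\le t\le m$, and put $d_t=q_{\tau(t)}(t-1)$. Assume that for $t\ge 1$,
\[
q_{\tau(t)}(t)=0,\qquad q_i(t)\le q_i(t-1)+c_{i\tau(t)}d_t\quad(i\ne\tau(t)).
\]
For a block $B$, define
\[
\mathcal E(B)=\sum_{t\in B}d_t^2,\qquad \ell_j(B)=\sum_{t\in B,\ \tau(t)=j}d_t.
\]
Then $|\ell(B)|\le\sqrt{\mathcal E(B)}/(1-\rho')$. Moreover, if $j$ appears in $B$, then $q_j(\max B)\le(C\ell(B))_j$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(B)$. Let $a_j$ be the value of $d_t$ at the first appearance of $j$ in $B$, with $a_j=0$ if there is none. Then $|a|^2\le\mathcal E(B)$. If $B$ is complete, let $k$ be its last index, which appears in $B$ only once. Otherwise let $k$ be an index missing from $B$. In both cases $\ell_k=a_k$. Put $J=\{1,\dots,n\}\setminus\{k\}$.

If $t'<t$ are successive appearances of $j$ in $B$, then $q_j(t')=0$, and so
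\[
d_t\le\sum_{t'<s<t}c_{j\tau(s)}d_s.
\]
All the indices $\tau(s)$ in this sum lie in $J$. Summing over $t$ gives $\ell_J\le a_J+C_J\ell_J$ entrywise. Hence $|\ell_J|\le|a_J|/(1-\rho')$, which proves the first claim. The second follows by applying the recursion from the last appearance of $j$ in $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convergence}]
Let $A=P_{\tau(m)}\cdots P_{\tau(1)}$, $x_0=x$, $x_t=P_{\tau(t)}x_{t-1}$ and $\delta_t=x_{t-1}-x_t$. By Lemma \ref{onestep}, Lemma \ref{blocks} applies to $q_j(t)=\|Q_jx_t\|$, with $d_t=\|\delta_t\|$. Put
\[
\Delta=\|x_0\|^2-\|x_m\|^2=\sum_B\mathcal E(B).
\]

\textbf{Step 1:} We check that $\rho(C)\le2$. This is clear for $n=2$. For $n\ge3$, let $v\in\mathbb R^n$ be a unit vector, and let $v^k$ be $v$ with its $k$-th entry replaced by $0$. Then
\[
(n-2)\langle Cv,v\rangle=\sum_k\langle Cv^k,v^k\rangle\le(n-1)\rho'.
\]

\textbf{Step 2:} Let $B_0$ be a complete block for which $\mathcal E$ is minimal. If there is no complete block, let $B_0$ be the only block. Put $y=x_{\max B_0}$. Every index of the word appears in $B_0$, and $\delta_t\in\im(Q_{\tau(t)})$. So for every block $B$, Lemma \ref{blocks} and Step 1 give
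\[
\sum_{t\in B}|\langle y,\delta_t\rangle|\le\sum_{t\in B}\|Q_{\tau(t)}y\|\,d_t\le\langle C\ell(B_0),\ell(B)\rangle\le\frac{2\sqrt{\mathcal E(B_0)\mathcal E(B)}}{(1-\rho')^2}.
\]
The square root is at most $\mathcal E(B)$, except possibly for an incomplete block $B\neq B_0$, where it is at most $\Delta/2$. Therefore
\[
\sum_{t=1}^m|\langle y,\delta_t\rangle|\le\frac{3\Delta}{(1-\rho')^2}.
\]

\textbf{Step 3:} Apply the identity $\|z-y\|^2=\|z\|^2-\|y\|^2-2\operatorname{Re}\langle y,z-y\rangle$ to $z=x_0$ and to $z=x_m$. Since $\|x_m\|\le\|y\|$, we get
\[
\tfrac12\|x_0-x_m\|^2\le\|x_0-y\|^2+\|x_m-y\|^2\le\Delta+2\sum_{t=1}^m|\langle y,\delta_t\rangle|\le\frac{7\Delta}{(1-\rho')^2}.
\]
This is \eqref{main}. Along an infinite orbit the norms decrease, so \eqref{main} shows that the orbit is a Cauchy sequence.
\end{proof}

\begin{remark}
The constant in \eqref{main} depends neither on the word nor on $n$. Hence the theorem also holds for countably many orthogonal projections whose cosine matrix has norm less than $1$ on $\ell^2$.
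\end{remark}

\section{Divergence of products with prescribed angles}

We now show that the hypothesis of Theorem \ref{convergence} cannot be weakened. We work with real spaces, and complexification gives complex examples.

\begin{theorem}\label{divergence}
Let $C$ be a connected cosine matrix with $\rho'(C)\ge1$. Then there are $C$-bounded orthogonal projections in a separable Hilbert space, a sequence $\tau$ and a vector $x$ such that $P_{\tau(t)}\cdots P_{\tau(1)}x$ does not converge in norm.
\end{theorem}

The following lemma is a version of Paszkiewicz's construction \cite{Pa2}, whose words have the same shape. Steering an orbit along quarter circles goes back to Hundal \cite{Hu} and is also used in \cite{Pa1,KM,KP}. We need $D$ to be close to the identity, so we give a direct proof.

\begin{lemma}\label{core}
For every $0<\eta<1$ there are a separable Hilbert space $\mathcal K$, an orthogonal projection $E$ in $\mathcal K$, a self-adjoint operator $D$ with $(1-\eta)I\le D\le I$, an orthonormal sequence $(v_i)_{i\ge1}$, and finite products $A_i$ of $D$ and $E$, such that
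\[
\|A_iv_i-v_{i+1}\|\le2^{-i-2}\qquad(i\ge1).
\]
\end{lemma}

\begin{proof}
Let $(e_i)$ be the standard basis of $\ell^2$ and let $\Pi_i=\operatorname{span}(e_i,e_{i+1})$. Choose $N_i$ with $\cos^{N_i}(\pi/2N_i)\ge1-2^{-i-3}$, and put $\Lambda=\{(i,k):i\ge1,\ 1\le k\le N_i\}$. For $\lambda=(i,k)$, let $y_\lambda\in\Pi_i$ be a unit vector orthogonal to
\[
\cos(k\pi/2N_i)\,e_i+\sin(k\pi/2N_i)\,e_{i+1}.
\]
Put $p_\lambda=I-y_\lambda y_\lambda^*$ and $\kappa_\lambda=2^{-i-4}/N_i$. Then $p_\lambda$ preserves $\Pi_i$, and
\begin{equation}\label{circle}
\|p_{(i,N_i)}\cdots p_{(i,1)}e_i-e_{i+1}\|\le2^{-i-3}.
\end{equation}

Call distinct elements $\lambda=(i,k)$ and $\mu=(i',k')$ \emph{neighbours} if $|i-i'|\le1$. Let $\nu_\lambda$ be the number of neighbours of $\lambda$. For neighbours, write $\lambda\prec\mu$ if either $i=i'$ and $k<k'$, or $i$ is even and $i'$ is odd. Any two neighbours are comparable. The relation has no cycles and no infinite chains in either direction, so we may make recursive choices in both directions.

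First, from the top down, choose $0<w_\lambda\le2^{-i}/N_i$ with $w_\lambda\le\theta_\mu$ for all $\mu\succ\lambda$. Having chosen $w_\lambda$, take $r_\lambda\in\mathbb N$ with $(1-w_\lambda/2)^{r_\lambda}\le\kappa_\lambda$, and set $\theta_\lambda=\kappa_\lambda/(r_\lambda\nu_\lambda)$.

Next, from the bottom up, choose $a_\lambda\in[1-\eta,1)$ with $1-a_\lambda^{t_\mu}\le\theta_\mu$ for all $\mu\prec\lambda$. Having chosen $a_\lambda$, take $t_\lambda\in\mathbb N$ with $a_\lambda^{t_\lambda}\le1/2$.

Together these choices give
\begin{equation}\label{neighbours}
w_\mu(1-a_\mu^{t_\lambda})\le\theta_\lambda\quad\text{for every neighbour $\mu$ of $\lambda$}.
\end{equation}

Let $Y=\sum_\lambda w_\lambda y_\lambda y_\lambda^*$, so that $0\le Y\le I$. Put $\mathcal K=\ell^2\oplus\ell^2(\Lambda)$, and define an isometry $F:\ell^2\to\mathcal K$ by
\[
Fx=\big((I-Y)^{1/2}x,\ (\sqrt{w_\lambda}\langle x,y_\lambda\rangle)_\lambda\big).
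\]
Set $E=FF^*$, $D=I\oplus\operatorname{diag}(a_\lambda)$ and $v_i=Fe_i$. Then $(ED^t)^rF=FG_t^r$, where
\[
G_t=F^*D^tF=I-\sum_\mu w_\mu(1-a_\mu^t)y_\mu y_\mu^*.
\]

Fix $\lambda=(i,k)$ and let $M=I-w_\lambda(1-a_\lambda^{t_\lambda})y_\lambda y_\lambda^*$. If $\mu\neq\lambda$ is not a neighbour of $\lambda$, then $y_\mu\perp\Pi_i$. So \eqref{neighbours} gives $\|(G_{t_\lambda}-M)|_{\Pi_i}\|\le\kappa_\lambda/r_\lambda$. Both operators are contractions and $M$ preserves $\Pi_i$, so telescoping gives $\|(G_{t_\lambda}^{r_\lambda}-M^{r_\lambda})|_{\Pi_i}\|\le\kappa_\lambda$. Also $\|M^{r_\lambda}-p_\lambda\|\le(1-w_\lambda/2)^{r_\lambda}\le\kappa_\lambda$. Hence
\[
\|(G_{t_\lambda}^{r_\lambda}-p_\lambda)|_{\Pi_i}\|\le2\kappa_\lambda.
\]
Let $A_i$ be the product of the operators $(ED^{t_\lambda})^{r_\lambda}$, $\lambda=(i,k)$, in the order used in \eqref{circle}. Telescoping again, we find that $\|A_iv_i-v_{i+1}\|\le2^{-i-3}+2N_i\kappa_{(i,1)}=2^{-i-2}$.
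\end{proof}

\begin{proof}[Proof of Theorem \ref{divergence}]
Take a minimal proper subset $J$ with $\rho(C_J)\ge1$. It has at least two elements, and by minimality $C_J$ is connected. As $C$ is connected, some edge leaves $J$. After relabelling, $J=\{1,\dots,m\}$ with $m<n$, and $c_{1n}>0$. Let $u_1,\dots,u_m$ be unit vectors in $U=\mathbb R^{m-1}$ with Gram matrix $I-C_J/\rho(C_J)$. Then $|\langle u_i,u_j\rangle|\le c_{ij}$ for $i\ne j$, and $u_2,\dots,u_m$ span $U$. Apply Lemma \ref{core} with $\eta=c_{1n}^2/2$.

\textbf{Step 1:} We define the projections. Let $\mathcal H=\mathcal K\oplus(U\otimes\mathcal K)$, and define isometries $V_j:\mathcal K\to\mathcal H$ by
\[
V_1x=\big((I-D)^{1/2}x,\ u_1\otimes D^{1/2}x\big),\qquad V_jx=(0,\ u_j\otimes x)\quad(2\le j\le m).
\]
Put $Q_j=V_jV_j^*$ for $j\le m$, $Q_n=(I-E)\oplus0$, and $Q_j=0$ for $m<j<n$. Let $P_j=I-Q_j$. For distinct $i,j\le m$ we have $\|Q_iQ_j\|=\|V_i^*V_j\|\le c_{ij}$. Also $\|Q_nQ_1\|\le\|I-D\|^{1/2}\le c_{1n}$. For all other pairs $Q_iQ_j=0$. By \eqref{complement}, the family is $C$-bounded.

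\textbf{Step 2:} We recover $D$ and $E$ from products. Let $p_j$ be the orthogonal projection of $U$ on $u_j^\perp$. The vectors $u_2,\dots,u_m$ span the finite dimensional space $U$, so $\|p_m\cdots p_2\|<1$. Therefore
\[
(P_m\cdots P_2)^s=I\oplus\big((p_m\cdots p_2)^s\otimes I\big)
\]
converges in operator norm to $W=I\oplus0$. Moreover,
\[
WP_1W=D\oplus0,\qquad P_nW=E\oplus0.
\]
So each $A_i\oplus0$ is a norm limit of finite products of $P_1,\dots,P_n$. Regarding $\mathcal K$ as a subspace of $\mathcal H$, choose such products $A_i'$ with $\|A_i'v_i-v_{i+1}\|\le2^{-i-1}$. Then $\|A_i'\cdots A_1'v_1-v_{i+1}\|\le1/2$ for all $i$. Since $(v_i)$ is orthonormal, this orbit of $v_1$ is not a Cauchy sequence.
\end{proof}

Combining the two theorems answers our question.

\begin{corollary}\label{classification}
For a cosine matrix $C$ the following are equivalent.
\begin{enumerate}
\item Every infinite product of every $C$-bounded family of orthogonal projections converges strongly.
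\item For every connected component $K$ of the graph of $C$, all proper principal submatrices of $I-C_K$ are positive definite.
\end{enumerate}
\end{corollary}

\begin{proof}
Projections from different components commute, because their cosine is $0$. So a product splits into one factor for each component. If (2) holds, each factor converges strongly, by Theorem \ref{convergence} or trivially for a one-point component. The factors are contractions, so their product converges strongly as well. If (2) fails for $K$, apply Theorem \ref{divergence} to $C_K$ and put $P_j=I$ for $j\notin K$.
\end{proof}

\begin{corollary}
Let $n\ge3$ and $0\le\gamma\le1$. The bounds $\cos(\angle(P_i,P_j))\le\gamma$, $i\neq j$, force every product of $n$ orthogonal projections to converge strongly if and only if $\gamma<1/(n-2)$.
\end{corollary}

\begin{proof}
If all off-diagonal entries of $C$ equal $\gamma$, then $\rho'(C)=(n-2)\gamma$.
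\end{proof}

\begin{example}
Let $c_{ij}=\cos(\pi/m_{ij})$ for an irreducible Coxeter system. Condition (2) says that every proper standard parabolic subgroup is finite. This holds exactly for the finite, affine and compact hyperbolic (Lann\'er) systems \cite[Chapter 6]{Hum}.
\end{example}

\begin{example}
For three subspaces, positivity of the three pairwise angles forces every product to converge. In contrast, for every $0<\varepsilon<\pi/2$ there is a divergent product in which one angle is $0$, one is $\pi/2$, and the third is at least $\pi/2-\varepsilon$.
\end{example}

\begin{remark}
When $C$ is connected and $\rho'(C)<1\le\rho(C)$, the convergence need not be uniform. Use the isometries of Step 1 with $J=\{1,\dots,n\}$, and with a diagonal $D$ whose entries lie in $(0,1)$ and tend to $1$. The images of the $P_j$ intersect trivially, but there are unit vectors almost fixed by all the $P_j$. So every finite product has norm $1$.
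\end{remark}

\section{Quasi-periodic products in uniformly convex spaces}

We return to the Banach setting of \cite{Op}. The next theorem shows that Theorem \ref{convergence} can be destroyed by an arbitrarily small change in the geometry of the space.

\begin{theorem}\label{banach}
Let $n\ge3$, let $C$ be a connected cosine matrix with $\rho(C)>1$, and let $\varepsilon>0$. There are a uniformly convex real Banach space $X$ that is $(1+\varepsilon)$-isomorphic to $\ell^2$, $C$-bounded projections $P_1,\dots,P_n$ of norm $1$ in $X$, a quasi-periodic sequence $\tau$ and a vector $x$ such that $P_{\tau(t)}\cdots P_{\tau(1)}x$ does not converge in norm.
\end{theorem}

We will perturb orthogonal projections so that two fixed words act as slow rotations in two interlaced families of planes. We then renorm the space. The construction uses the following data.

\emph{Two matrices.} Relabel so that $c_{12}>0$, and put $C^1=C/\rho(C)$. Obtain $C^2$ by slightly decreasing the entries $c^1_{12}=c^1_{21}$ and rescaling to spectral radius $1$. The rescaling increases the remaining nonzero entries, and such entries exist since $n\ge3$. So $c^2_{12}<c^1_{12}$ by the Perron--Frobenius theorem. If the change is small enough, the entrywise maximum $\bar C$ of $C^1$ and $C^2$ satisfies
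\[
\rho'(\bar C)<1,\qquad \bar c_{ij}<c_{ij}\ \text{ whenever }c_{ij}>0.
\]
For $a=1,2$, let $u^a_1,\dots,u^a_n$ be unit vectors spanning $U_a=\mathbb R^{n-1}$, with Gram matrix $I-C^a$. Let $\sum_j\pi^a_ju^a_j=0$ with $\pi^a_1=1$, and let $p^a_j$ be the orthogonal projection on $(u_j^a)^\perp$.

\emph{Two words.} Define affine maps of $U_a$ by
\[
\varphi^a_1(\mu)=\mu-(1+\langle\mu,u^a_1\rangle)u_1^a,\qquad\varphi^a_j=p_j^a\quad(j\ge2).
\]
Consider the following words, whose indices are applied from left to right:
\[
\omega_1=1,(2,\dots,n)^N,\qquad\omega_2=1,2,1,(2,\dots,n)^N.
\]
The composition of the maps $\varphi^a_j$ along $\omega_i$ is a strict contraction. Let $\mu^a_i$ be its fixed point. Follow $\mu_i^a$ once along $\omega_i$, and let $\alpha^a_i$ be the sum of the numbers $1+\langle\mu,u^a_1\rangle$ over the points $\mu$ at which $\varphi_1^a$ is applied. As $N\to\infty$ we have $\mu^a_i\to0$, and therefore
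\[
\alpha^a_1\to1,\qquad\alpha^a_2\to1+(c^a_{12})^2.
\]
Fix $N$ so large that the $2\times2$ matrix $(\alpha^a_i)$ is invertible. Define real numbers $b^a_k$, depending only on $a$ and the parity of $k$, by
\begin{equation}\label{rates}
\alpha^1_ib^1_k+\alpha_i^2b_k^2=\begin{cases}-1&k\equiv i\pmod2,\\0&\text{otherwise,}\end{cases}\qquad i=1,2.
\end{equation}

\emph{The projections.} Let $\eta>0$ be small. From now on, constants in $O(\cdot)$ depend only on the data already chosen, and not on $\eta$.

As before, $\Pi_k=\operatorname{span}(e_k,e_{k+1})\subset\ell^2$, and we also write $\Pi_k$ for the orthogonal projection on this plane. Let $J_ke_k=e_{k+1}$, $J_ke_{k+1}=-e_k$, and $J_k=0$ on $\Pi_k^\perp$. Let $Z$ be the external Hilbert sum of the planes $\Pi_k$, and put $s_k=\eta^22^{-k}$. Define $S:\ell^2\to Z$ and $R_a:Z\to\ell^2$ by
\[
Sv=(s_k\Pi_kv)_k,\qquad R_a\zeta=\eta\sum_kb^a_kJ_k\zeta_k.
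\]
For $\xi=(\xi^1,\xi^2)\in Z\oplus Z$, put $L\xi=\sum_a(S^*+R_a)\xi^a$. The operators $S$, $R_a$ and $L$ have norm $O(\eta)$. The key property is that
\[
R_aS=\eta\sum_kb_k^as_kJ_k\quad\text{is skew-adjoint.}
\]

Let $\mathcal H=\ell^2\oplus(U_1\otimes Z)\oplus(U_2\otimes Z)$, with points $x=(v,z^1,z^2)$. For $u\in U_a$, let $u^*:U_a\otimes Z\to Z$ be the contraction with $u$. Define $f_j=(f_j^1,f_j^2):\mathcal H\to Z\oplus Z$ and $V_j:Z\oplus Z\to\mathcal H$ by
\begin{align*}
f_1^a(x)&=(u^a_1)^*z^a+Sv,&V_1\xi&=\big(L\xi,\ u^1_1\otimes(\xi^1-SL\xi),\ u_1^2\otimes(\xi^2-SL\xi)\big),\\
f_j^a(x)&=(u^a_j)^*z^a,&V_j\xi&=\big(0,\ u_j^1\otimes\xi^1,\ u_j^2\otimes\xi^2\big)\qquad(j\ge2).
\end{align*}
Then $f_jV_j=I$, so $P_j=I-V_jf_j$ is a projection on $\ker f_j$. For $i\ne j$,
\begin{equation}\label{gram}
f_i^aV_j\xi=\begin{cases}-c^a_{ij}\,\xi^a&j\ge2,\\-c_{i1}^a(\xi^a-SL\xi)&j=1.\end{cases}
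\end{equation}
We also have
\begin{equation}\label{Sv}
Sv=\sum_j\pi^a_jf^a_j(x)\qquad(a=1,2).
\end{equation}

Although $P_1$ is not orthogonal, the Pythagorean identity holds along all orbits up to a uniformly small error.

\begin{lemma}\label{pythagoras}
For small $\eta$, every finite orbit $x_t=P_{\tau(t)}x_{t-1}$, $1\le t\le m$, satisfies
\[
\|x_m\|^2+\sum_{t=1}^m\|x_{t-1}-x_t\|^2=(1+O(\eta))\|x_0\|^2,
\]
uniformly in $m$ and $\tau$.
\end{lemma}

\begin{proof}
Write $x_t=(v_t,z_t^1,z_t^2)$, $\xi_t=f_{\tau(t)}(x_{t-1})$, $d_t=\|\xi_t\|$ and $\delta_t=x_{t-1}-x_t=V_{\tau(t)}\xi_t$. Then $\|\delta_t\|=(1+O(\eta))d_t$. Put
\[
\Theta=\max_t\|x_t\|^2+\sum_td_t^2,\qquad F_t=\sum_j\|f_j(x_t)\|.
\]
By \eqref{Sv}, $\|Sv_t\|=O(F_t)$.

\textbf{Step 1:} We show that
\begin{equation}\label{dF}
\sum_td_t(F_{t-1}+F_t)=O(\Theta).
\end{equation}
By \eqref{gram}, Lemma \ref{blocks} applies to $q_j(t)=\|f_j(x_t)\|$ with the matrix $(1+O(\eta))\bar C$. Hence $\sum_{t\in B}d_t=O(\sqrt{\mathcal E(B)})$ for every block $B$. Also $|q_j(t)-q_j(t-1)|=O(d_t)$. In a complete block each $q_j$ vanishes at some time, so $F_{t-1}+F_t=O(\sqrt{\mathcal E(B)})$ for all $t\in B$. Thus the complete blocks contribute $O(\sum_td_t^2)$. An incomplete block $B$ contributes $O(\sqrt{\mathcal E(B)}\max_t\|x_t\|)$. This proves \eqref{dF}.

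\textbf{Step 2:} We show that for $a=1,2$,
\begin{equation}\label{area}
\sum_{t:\,\tau(t)=1}|\langle v_{t-1},R_a\xi^a_t\rangle|=O(\eta\Theta).
\end{equation}
Fix $a$ and omit it from $U_a$, $R_a$, $u_j^a$, $p_j^a$ and $c_{ij}^a$. Define $y_t\in U$ by
\[
\langle y_t,u\rangle=\langle v_t,Ru^*z^a_t\rangle\qquad(u\in U).
\]
Then $|y_0|=O(\eta\Theta)$. Since $RS$ is skew-adjoint, $\langle y_t,u_j\rangle=\langle v_t,Rf^a_j(x_t)\rangle$ for every $j$, including $j=1$. So the left side of \eqref{area} is at most $\sum_t|\langle y_{t-1},u_{\tau(t)}\rangle|$.

If $\tau(t)=j\ge2$, then $y_t=p_jy_{t-1}$. Suppose that $\tau(t)=1$, and put $h=L\xi_t$, so that $v_t=v_{t-1}-h$. Both $y_t$ and $p_1y_{t-1}$ are orthogonal to $u_1$. For $i\ne1$, \eqref{gram} gives $f^a_i(x_t)=f^a_i(x_{t-1})+c_{i1}(\xi_t^a-Sh)$. Hence
\begin{align*}
\langle y_t,u_i\rangle&=\langle y_{t-1},u_i\rangle+c_{i1}\langle y_{t-1},u_1\rangle-c_{i1}\langle v_{t-1},RSh\rangle-\langle h,Rf_i^a(x_t)\rangle\\
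&=\langle p_1y_{t-1},u_i\rangle+c_{i1}\langle RSv_{t-1},h\rangle-\langle h,Rf_i^a(x_t)\rangle.
\end{align*}
The last two terms are $O(\eta d_t(F_{t-1}+F_t))$. The $u_i$ span $U$, so \eqref{dF} yields
\[
y_t=p_{\tau(t)}y_{t-1}+g_t,\qquad\sum_t|g_t|=O(\eta\Theta).
\]

An exact orbit of $p_1,\dots,p_n$ starting at $y$ has total length $O(|y|)$. This is a special case of \cite{GT}, and it also follows from Lemma \ref{blocks}. Indeed, since the $u_j$ span $U$, the squared norm at the end of a complete block $B$ is $O(\mathcal E(B))$. As $\mathcal E(B)$ is the drop in the squared norm over $B$, each complete block reduces the norm by a fixed factor. The length of any block is at most a constant times its initial norm, so the lengths are dominated by a geometric series.

Now $(y_t)$ is the sum of exact orbits, started from $y_0$ at time $0$ and from each $g_s$ at time $s$. Therefore
\[
\sum_t|\langle y_{t-1},u_{\tau(t)}\rangle|=O\Big(|y_0|+\sum_s|g_s|\Big)=O(\eta\Theta),
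\]
which proves \eqref{area}.

\textbf{Step 3:} We have $\|x_{t-1}\|^2-\|x_t\|^2-\|\delta_t\|^2=2\langle x_t,\delta_t\rangle$. If $\tau(t)\ge2$ this vanishes, since $P_{\tau(t)}$ is orthogonal. If $\tau(t)=1$, then $(u_1^a)^*z^a_t=-Sv_t$, so
\begin{align*}
\langle x_t,\delta_t\rangle&=\langle v_t,L\xi_t\rangle-\sum_a\langle Sv_t,\xi^a_t-SL\xi_t\rangle\\
&=\sum_a\langle v_t,R_a\xi^a_t\rangle+2\langle Sv_t,SL\xi_t\rangle\\
&=\sum_a\langle v_{t-1},R_a\xi_t^a\rangle+O(\eta d_t^2+\eta d_tF_t).
\end{align*}
By \eqref{dF} and \eqref{area}, $\sum_t|\langle x_t,\delta_t\rangle|=O(\eta\Theta)$. Thus for all $s\le m$,
\[
\|x_s\|^2+\sum_{t\le s}\|\delta_t\|^2=\|x_0\|^2+O(\eta\Theta).
\]
It follows that $\Theta=O(\|x_0\|^2)+O(\eta\Theta)$. For small $\eta$ this gives $\Theta=O(\|x_0\|^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{banach}]
\textbf{Step 1:} We define the norm by a supremum over orbits, in the manner of Rota and Strang \cite{RS}. Put
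\[
\tn{x}^2=\sup\Big\{\|x_m\|^2+\sum_{t=1}^m\|x_{t-1}-x_t\|^2\Big\},
\]
where the supremum is over all finite orbits with $x_0=x$. Let $X=(\mathcal H,\tn{\cdot})$. For each word, the expression in braces is a quadratic form in $x$. By Lemma \ref{pythagoras} it equals $(1+O(\eta))\|x\|^2$. Hence $\tn{x}=(1+O(\eta))\|x\|$. Applying the parallelogram law to each form gives
\[
\tn{\tfrac{x+y}2}^2+(1-O(\eta))\|\tfrac{x-y}2\|^2\le\tfrac12\big(\tn{x}^2+\tn{y}^2\big),
\]
so $X$ is uniformly convex. Considering words that start with $j$, we get
\[
\tn{P_jx}^2+\|x-P_jx\|^2\le\tn{x}^2.
\]
Thus every $P_j$ has norm $1$ in $X$.

\textbf{Step 2:} We bound the angles. Fix $i\ne j$. Since $n\ge3$, we have $\bar c_{ij}\le\rho'(\bar C)<1$. So by \eqref{gram} the operator matrix $\Gamma=\binom{f_i}{f_j}(V_i\ \ V_j)$ is invertible for small $\eta$. The operator
\[
P_{i,j}=I-(V_i\ \ V_j)\,\Gamma^{-1}\binom{f_i}{f_j}
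\]
is a projection on $\ker f_i\cap\ker f_j$ which vanishes on the images of $V_i$ and $V_j$. Hence $P_{i,j}P_i=P_{i,j}P_j=P_{i,j}$.

If $c_{ij}=0$, then \eqref{gram} gives $P_iP_j=P_jP_i=P_{i,j}$, so the cosine is $0$. Otherwise, note that $P_i$, $P_j$ and $P_{i,j}$ are within $O(\eta)$ of their values at $\eta=0$. Those values are orthogonal projections, and the cosine there is $\bar c_{ij}$. By Step 1, the cosine in $X$ is at most $\bar c_{ij}+O(\eta)$, which is less than $c_{ij}$ for small $\eta$.

\textbf{Step 3:} We show that the two words act as rotations. Let $T_i$ be the product of the projections along $\omega_i$, and put
\[
\iota_i(v)=(v,\ \mu^1_i\otimes Sv,\ \mu_i^2\otimes Sv).
\]
Let $k\equiv i\pmod2$ and let $v\in\Pi_k$ be a unit vector. We claim that
\begin{equation}\label{rotation}
T_i\iota_i(v)=\iota_i\big(\exp(\eta s_kJ_k)v\big)+O(s_k^2).
\end{equation}
Let $Y_k=\operatorname{span}\{e_l:k-1\le l\le k+2\}$. The restriction of $S$ to $Y_k$ has norm $O(s_k)$. Also $\|S^*Sv\|=O(s_k^2)$, and $R_aSv$ is a vector of $Y_k$ with norm $O(s_k)$. Consider a point
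\[
(v+g,\ \mu^1\otimes Sv,\ \mu^2\otimes Sv),\qquad g\in Y_k,\quad\|g\|=O(s_k),\quad|\mu^a|=O(1).
\]
For $j\ge2$, the projection $P_j$ replaces each $\mu^a$ by $\varphi_j^a(\mu^a)$ and leaves $g$ unchanged. The value of $f_1^a$ at this point is $\beta^aSv+O(s_k^2)$, where $\beta^a=1+\langle\mu^a,u^a_1\rangle$. So, up to an error $O(s_k^2)$, the projection $P_1$ replaces $\mu^a$ by $\varphi^a_1(\mu^a)$ and $g$ by $g-\sum_a\beta^aR_aSv$.

Start from $\iota_i(v)$ and follow the fixed word $\omega_i$. Up to an error $O(s_k^2)$, each $\mu^a$ returns to $\mu_i^a$, and by \eqref{rates} the final value of $g$ is
\[
-\sum_a\alpha^a_iR_aSv=\eta\sum_{l\equiv k\ (\mathrm{mod}\ 2)}s_lJ_lv=\eta s_kJ_kv.
\]
Since $\|Sg\|=O(s_k^2)$ and $v+g=\exp(\eta s_kJ_k)v+O(s_k^2)$, this proves \eqref{rotation}.

\textbf{Step 4:} Let $n_k=\lfloor\pi/(2\eta s_k)\rfloor$, and iterate \eqref{rotation} $n_k$ times starting from $v=e_k$. All products are contractions in $X$, so the errors add up to $O(s_k/\eta)$. Regard $\ell^2$ as a subspace of $\mathcal H$. Since $\iota_i(v)=v+O(s_k)$ for unit vectors $v\in\Pi_k$, we obtain
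\[
\tn{T_i^{n_k}e_k-e_{k+1}}=O(s_k/\eta)=O(\eta2^{-k})\qquad(k\equiv i\ \mathrm{mod}\ 2).
\]
Let $\tau$ be the concatenation $\omega_1^{n_1}\omega_2^{n_2}\omega_1^{n_3}\omega_2^{n_4}\cdots$. It is quasi-periodic, because both words contain every index. The orbit of $e_1$ along $\tau$ passes within $O(\eta)$ of $e_2,e_3,\dots$ in turn. For small $\eta$ it is therefore not a Cauchy sequence, and $X$ is $(1+\varepsilon)$-isomorphic to $\ell^2$.
\end{proof}

\begin{remark}
Let $n\ge3$ and $1/(n-1)<\gamma<1/(n-2)$. If all cosines are at most $\gamma$, then every product of $n$ orthogonal projections converges strongly, while a quasi-periodic product of $n$ norm one projections in a uniformly convex space may diverge. We do not decide what happens in uniformly convex spaces when $\rho(C)\le1$, nor whether the space in Theorem \ref{banach} can also be made uniformly smooth.
\end{remark}

\end{document}
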